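\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Price of Covariate Mismatch in RCT-Based CATE Estimation: Optimal Rates via Repeated Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observational model of treatment effects can be calibrated to a randomized trial even if it uses covariates that the trial did not record, by imputing them. Existing risk bounds for this strategy contain the imputation error $r^2$ as an additive term. We determine how much of this cost is necessary. Let $\eps^2$ be the risk of calibration with complete covariates. Among all procedures that fit the calibration model through $T$ calls to a complete-data regression routine, including multiple imputation, EM and boosting, the minimax risk has order
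\[
\eps^2+r\eps+r^2/T
\]
for every $T$ up to a power of the size of the model class. A simple refitting scheme attains this rate. The term $r\eps$ is a computational barrier, and it is not specific to imputation. If one-way functions exist, there are explicit models with an exact polynomial-time least squares routine for which every polynomial-time estimator pays this term, although exhaustive search does not. The LASSO also pays it in a well-conditioned Gaussian model with a known imputation map. For a fixed imputation error, leaving a covariate unrecorded can thus replace the attainable rate by its square root.
\end{abstract}

\section{Introduction}\label{sec:intro}

A randomized controlled trial (RCT) identifies the conditional average treatment effect (CATE), but it is seldom large enough to estimate it well. An observational study (OS) can support a much richer model, which may be biased by confounding. Calibration combines the two: the rich model is fitted in the OS, and the trial is used only to learn a simpler discrepancy \citep{kallus,asiaee}. The trial's contribution to the risk is then of order $\eps^2$, the complexity of the discrepancy divided by the trial size.

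\citet{pal} take up the common situation in which the OS model, and therefore its discrepancy, depends on covariates $V$ that are absent from the trial. Their estimator, MR-OSCAR, imputes $V$ from the shared covariates and calibrates twice. Its risk bound has the form $\eps^2+r^2$, where $r$ is a Lipschitz constant times the root mean squared error of the best imputation. The term $r^2$ does not decrease with either sample size, and it underlies their account of when borrowing helps. \citet{calm} replace imputation by aligned embeddings and obtain an analogous additive term. Both results are upper bounds, so they leave open what the missing covariates really cost.

Work on neighboring problems does not settle this. \citet{kwon} transfer a fixed predictor between feature sets, with a correction that depends on observed features only. \citet{lemorvan} prove consistency of imputation followed by a universally consistent regression. \citet{chandrasekher} obtain optimal rates after imputation in sparse linear models with randomly missing entries. \citet{verchand} study computational limits for Gaussian data that are missing not at random. In our setting a whole block is absent by design, its conditional law may be known exactly, and the model class is arbitrary.

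This paper shows that the cost is the product $r\eps$, and that it is a cost of computation. We propose \emph{repeated calibration}, which refits the discrepancy model to imputed data with adjusted responses. With $T$ fits it has risk of order $r^2/T+T\eps^2$ (Theorem~\ref{thm:upper}). After optimizing the number of fits, no procedure that reaches the model through a complete-data fitting routine does better by more than a constant factor (Theorem~\ref{thm:lower}). The term $r\eps$ persists for arbitrary polynomial-time estimators if one-way functions exist (Theorem~\ref{thm:crypto}), and it appears for the LASSO in the sparse linear model (Theorem~\ref{thm:lasso}). Table~\ref{tab:rates} collects the rates.

Several of our tools are borrowed. The update is a greedy averaging step in the manner of \citet{jones}, and its analysis is closest to greedy $Q$-aggregation \citep{dai} and offset complexities \citep{liang}. Lower bounds for learners with an optimization oracle appear in \citet{hazan}. Our clipping argument draws on estimates for Rademacher sums and random polytopes \citep{ms,litvak}. Cryptography has been used to separate statistical from computational sample size \citep{decatur,servedio}, and regression from reinforcement learning \citep{golowich}. In sparse regression, \citet{zwj14} prove hardness for estimators that must return a sparse vector, while \citet{zwj17} and \citet{dalalyan} give fixed designs on which the LASSO is slow. Theorems~\ref{thm:lower} and~\ref{thm:crypto} place no restriction on the form of the output. To our knowledge, they are the first lower bounds to identify the cost of missing covariates for a model whose complete-data fit is tractable.

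Section~\ref{sec:meth} describes the setting and the estimator. Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplement.

\begin{table}[ht]
\centering
\caption{Order of the squared error when the discrepancy model is correct.}\label{tab:rates}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Risk & Reference\\
\midrule
$V$ recorded, one fit & $\eps^2$ & standard\\
$V$ missing, exhaustive search & $\eps^2$ & standard\\
$V$ missing, MR-OSCAR & at most $\eps^2+r^2$ & \citet{pal}\\
$V$ missing, best use of $T$ fits & $\eps^2+r\eps+r^2/T$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
$V$ missing, polynomial time & at least $r\eps$, up to a logarithm & Theorem~\ref{thm:crypto}\\
\bottomrule
\end{tabular}
\end{table}

\section{Methods for calibration under covariate mismatch}\label{sec:meth}

\subsection{Setup, background, and causal assumptions}

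The trial consists of $n$ independent copies of $(X,A,Y)$, where $A\in\{-1,1\}$ is the treatment and $X=(U,Z)$. An independent OS records $(Z,V,A,Y)$. Thus $Z$ is shared, $U$ is specific to the trial, and $V$ is specific to the OS. The target is the trial CATE $\tau(x)=\E\{Y(1)-Y(-1)\mid X=x\}$. We write $\|\cdot\|$ for the $L_2$ norm under the trial law of $X$.

\begin{assumption}[Randomization]\label{as:rct}
In the trial, $Y=Y(A)$, and $A$ is independent of $(Y(1),Y(-1),V)$ given $X$. The probabilities $\pi_a(x)=P(A=a\mid X=x)$ are known and positive.
\end{assumption}

The OS supplies an outcome prediction $\hat\mu(x)$, a treatment contrast $\hat\tau^o(z,v)$ and an imputation law $K(dv\mid z)$. We condition on all three throughout. For a function $h(x,v)$ put
\[
Kh(x)=\int h(x,v)\,K(dv\mid z),\qquad r^2(h)=\E\bigl\{K(h^2)(X)-(Kh)^2(X)\bigr\}.
\]
The pseudo-outcome $\psi=A\{Y-\hat\mu(X)\}/\pi_A(X)$ has conditional mean $\tau(X)$. Hence the residual $R=\psi-K\hat\tau^o(X)$ has conditional mean $f^\circ(X)$, where $f^\circ=\tau-K\hat\tau^o$.

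Following Assumption~3 of \citet{pal}, we model the discrepancy between the sources in the full covariate space, by a class $\cD$ of functions $d(x,v)$. The approximation error of $d$ is
\[
\Delta(d)=\|K(\hat\tau^o+d)-\tau\|=\|Kd-f^\circ\|.
\]

\begin{assumption}[Boundedness]\label{as:bdd}
$|R|\le B$ almost surely, and $|d|\le B$ for all $d\in\cD$.
\end{assumption}

We call the model \emph{correct} if $K$ equals the trial law $K_0$ of $V$ given $X$, and the trial CATE given $(X,V)$ is $\hat\tau^o+\delta$ for some $\delta\in\cD$. In that case $\Delta(\delta)=0$. If $\delta$ is also $L$-Lipschitz in $v$, then for every imputation map $g$,
\[
r^2(\delta)=\E\operatorname{Var}\{\delta(X,V)\mid X\}\le L^2\,\E|V-g(Z)|^2 .
\]
So $r^2(\delta)$ is at most the term $L^2r_{\mathrm{im}}^2$ of \citet{pal}.

Our upper bound does not require a correct model. If the trial CATE given $(X,V)$ is $\tau^o+\delta$ and $\hat\tau^o$ estimates $\tau^o$, then the errors made in the OS enter through
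\[
\Delta(\delta)\le\|K(\hat\tau^o-\tau^o)\|+\|(K-K_0)(\tau^o+\delta)\|.
\]

\subsubsection{Baseline Methods}

Imputation is attractive because it lets the analyst reuse a routine written for complete data. We call that routine the \emph{solver}. Given records $(x_i,v_i,y_i)$ with weights $\omega_i\ge0$, it returns a minimizer over $\cD$ of $\sum_i\omega_i\{y_i-d(x_i,v_i)\}^2$.

Single imputation calls the solver at $v_i=g(Z_i)$. It replaces $Kd(x)$ by $d(x,g(z))$, which can cause a squared bias of order $L^2r_{\mathrm{im}}^2$. Stacking many imputations has a different defect, because
\begin{equation}\label{eq:stack}
\int\{y-d(x,v)\}^2K(dv\mid z)=\{y-Kd(x)\}^2+\bigl\{K(d^2)(x)-(Kd)^2(x)\bigr\}.
\end{equation}
The last term penalizes dependence on $v$, and it does not shrink as $n$ grows.

Both defects disappear if we solve the \emph{marginal} least squares problem
\begin{equation}\label{eq:marg}
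\min_{d\in\cD}\ \sum_{i=1}^n\{R_i-Kd(X_i)\}^2 .
\end{equation}
However, \eqref{eq:marg} couples the values of $d$ at different $v$, so it is not a problem that the solver accepts.

\subsubsection{Proposed Method: Repeated Calibration}

Set $F_0=0$. For $t=1,\dots,T$, compute
\begin{align}
y_i^{(t)}&=R_i+\tfrac{t-1}{4}\{R_i-F_{t-1}(X_i)\},\nonumber\\
d_t&\in\arg\min_{d\in\cD}\ \frac1n\sum_{i=1}^n\int\{y_i^{(t)}-d(X_i,v)\}^2K(dv\mid Z_i),\label{eq:step}\\
F_t&=\tfrac{t-1}{t+1}F_{t-1}+\tfrac{2}{t+1}Kd_t .\nonumber
\end{align}
The estimator is $\hat\tau_T=K\hat\tau^o+F_T$. The first round is an ordinary fit to stacked imputations. Later rounds amplify the unexplained part of the response. This weakens the penalty in \eqref{eq:stack}, but it also amplifies the noise.

When $K$ has finite support, each round is one call to the solver. Otherwise, write a draw from $K(\cdot\mid z)$ as $G(z,\xi)$, and replace $K$ by the uniform law on $G(z,\xi_1),\dots,G(z,\xi_J)$, with the same independent $\xi_j$ for all $z$. In expectation this adds $r^2(\hat\tau^o+d)/J$ to $\Delta^2(d)$ and does not increase $r^2(d)$.

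\subsubsection{Example: Sparse Effects of a Categorical Covariate}

Let $V$ be a diagnosis code with $p$ levels, and suppose that the OS contrast is biased for at most $s$ of them. Then $d(x,v)=\theta_v$, with $\theta\in[-B,B]^p$ and $|\theta|_0\le s$. The solver computes a clipped weighted mean for each level and keeps the $s$ levels that reduce the loss most. In contrast, \eqref{eq:marg} is best subset selection for the design with entries $K(\{j\}\mid Z_i)$, which is NP-hard by the reduction of \citet{natarajan}. Repeated calibration needs only averaging and sorting.

\section{Theory}\label{sec:theory}

\subsection{Function classes, complexity measures, and access to the model}

Suppose that $\cD$ can be covered by $M\ge2$ balls of radius $B/n$ in the supremum norm, and put
\[
\eps^2=B^2\log M/n .
\]
For a finite class we may take $M=|\cD|$. In the example above, $\log M\lesssim s\log(pn)$. The letters $c$ and $C$ denote positive universal constants.

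For the lower bound we grant a stronger solver than repeated calibration uses. A \emph{query} is a finite list of triples $(x_i,v_i,\ell_i)$, where the points are arbitrary and each $\ell_i:\R\to\R$ is an arbitrary loss. The answer is a full description of a minimizer over $\cD$ of $\sum_i\ell_i(d(x_i,v_i))$.

A \emph{$T$-call procedure} sees the trial data and knows the law of $(X,V)$. It makes at most $T$ adaptive queries and then outputs any function of $x$. It may randomize and may compute without limit, but it learns about $\cD$ only from the answers. The definition covers single, multiple and outcome-dependent imputation, EM, and boosting, with any tuning rule.

\subsection{Error bounds for repeated calibration}

\begin{theorem}[Risk bound for repeated calibration]\label{thm:upper}
Under Assumptions~\ref{as:rct} and~\ref{as:bdd}, for every $T\ge1$,
\[
\E\|\hat\tau_T-\tau\|^2\le\inf_{d\in\cD}\Bigl\{\Bigl(1+\frac{8}{T+1}\Bigr)\Delta^2(d)+\frac{8\,r^2(d)}{T+1}\Bigr\}+CT\eps^2 .
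\]
\end{theorem}

The theorem needs no convexity, smoothness or eigenvalue condition. It also contains the two standard rates in Table~\ref{tab:rates}, both with $T=1$. For the first, replace $X$ by $(X,V)$, so that nothing is imputed. For the second, replace $\cD$ by $\{Kd:d\in\cD\}$, so that \eqref{eq:step} becomes \eqref{eq:marg}. In both cases $r(\cdot)=0$.

\begin{corollary}[Choice of $T$ and protection from negative transfer]\label{cor:rate}
\textup{(a)} If the model is correct and $r(\delta)\le r$ with $r>0$, then $\min(T,\lceil r/\eps\rceil)$ rounds give risk at most $C(\eps^2+r\eps+r^2/T)$.

\textup{(b)} Let $n\ge16$, and let $\hat\tau_0$ be any estimator fitted on half of the trial, such as one that ignores the OS. There is an estimator $\tilde\tau$, using at most $n$ calls and no knowledge of $r$ or $M$, with
\[
\E\|\tilde\tau-\tau\|^2\le\min\Bigl[\E\|\hat\tau_0-\tau\|^2,\ C\inf_{d\in\cD}\{\Delta^2(d)+\eps^2+r(d)\eps\}\Bigr]+\frac{CB^2\log\log n}{n}.
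\]
\end{corollary}

\subsection{The minimax rate for procedures that use a complete-data solver}

An \emph{instance} consists of a trial law, a finitely supported $K$, a class $\cD$ and a solver for $\cD$. We require that Assumptions~\ref{as:rct} and~\ref{as:bdd} hold with $B=1$, that $|\cD|\le M$, and that the model is correct with $r(\delta)\le r$. Let $\mathcal R(n,M,r,T)$ be the infimum over $T$-call procedures of the supremum of $\E\|\hat\tau-\tau\|^2$ over instances.

\begin{theorem}[Minimax rate]\label{thm:lower}
Let $M\ge C$, $n\ge\log M$, $0<r\le1$ and $1\le T\le M^c$. With $\eps^2=\log M/n$,
\[
c\Bigl(\eps^2+r\eps+\frac{r^2}{T}\Bigr)\le\mathcal R(n,M,r,T)\le C\Bigl(\eps^2+r\eps+\frac{r^2}{T}\Bigr).
\]
The lower bound holds even if every $d\in\cD$ is $2$-Lipschitz in $v$ and $\E|V-\E(V\mid Z)|^2=r^2$.
\end{theorem}

The theorem describes three regimes. With a bounded number of fits the rate is $\eps^2+r^2$. The imputation term of \citet{pal} is therefore unavoidable for any fixed number of calibration stages. Further fits reduce that term in proportion to $1/T$, until $T$ reaches $r/\eps$. From that point nothing more is gained until the number of fits is exponential in the complexity $\log M$.

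The proof hides the true discrepancy among random competitors. The truth varies strongly with $v$, but most of this variation cancels under $K$. A loss that treats each completed record separately cannot reward such cancellation, and some competitor wins every query.

\subsection{A lower bound for all polynomial-time estimators}

An estimator might try to escape Theorem~\ref{thm:lower} by using the description of $\cD$. The next result shows that this cannot succeed in general. We say that an estimator is \emph{efficient} if a randomized circuit of size polynomial in $n$ computes $\hat\tau(x)$ from the trial data and $x$. This includes all polynomial-time algorithms, even after unlimited preprocessing of $\cD$ and the OS.

\begin{theorem}[Computational lower bound]\label{thm:crypto}
Assume that there are one-way functions secure against polynomial-size circuits. There is a constant $c_0>0$ with the following property. Fix $\gamma\in(0,1)$, put $\eps_n^2=n^{\gamma-1}$, and let $r_n$ be integer powers of $2$ with
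\[
\eps_n\le r_n\le\min(1,\,n^{c_0\gamma}\eps_n).
\]
For large $n$ there are explicit covariate laws and classes $\cD_n$, with $B=1$, $\log|\cD_n|=O(n^\gamma\log n)$ and $r(d)\le r_n$ for all $d\in\cD_n$, such that:
\begin{enumerate}
\item[\textup{(a)}] weighted least squares over $\cD_n$ can be solved exactly, on every complete data set, in time polynomial in $n$ and the input length;
\item[\textup{(b)}] for every efficient estimator and all large $n$, some correct model with $\delta\in\cD_n$ gives $\E\|\hat\tau-\tau\|^2\ge r_n\eps_n/256$.
\end{enumerate}
\end{theorem}

By (a), repeated calibration runs in polynomial time on these classes. By Corollary~\ref{cor:rate} it matches (b) up to a logarithmic factor.

If $\gamma\ge1/(1+2c_0)$ we may take $r_n=1$. Then, ignoring logarithms, the rate $n^{\gamma-1}$ is attainable in polynomial time when $V$ is recorded, and by exhaustive search when $V$ is missing. When $V$ is missing and time is polynomial, the optimal rate is $n^{(\gamma-1)/2}$. Some complexity assumption is needed here, since \eqref{eq:marg} would be tractable for these classes if $\mathrm P=\mathrm{NP}$.

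\subsection{Specialization to sparse linear models}

For a linear discrepancy, imputing $\widehat V=\E(V\mid Z)$ introduces no bias. If this conditional mean is linear, however, the design $(Z,\widehat V)$ is singular, even when $(Z,V)$ is well conditioned. The LASSO on such a design is the discrepancy step in the implementation of \citet{pal}. It incurs the same product term.

\begin{theorem}[LASSO after exact mean imputation]\label{thm:lasso}
Let $n\ge C$, $p\ge n^C$, $s\ge1$ and $\eps=(s\log p/n)^{1/2}\le r\le1$. There are a centered Gaussian vector $(Z,V)$ of dimension at most $2p$, with covariance eigenvalues in $[1/9,9]$, and a $2s$-sparse linear function $\delta$ with $r(\delta)=r$, for which the following holds. Let $R=\delta(Z,V)+\zeta$ with independent standard normal $\zeta$, and fix any $n$ positive penalty levels. With probability at least $1/2$, every LASSO fit $\hat f$ of $R$ on $(Z,\widehat V)$ at any of these levels satisfies
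\[
\|\hat f-K\delta\|^2\ge r\eps/8 .
\]
\end{theorem}

If $V$ is recorded and $\eps$ is small, the LASSO has error $O(\eps^2)$ in the same model with high probability \citep{brt,rwy}. The usual sparse rate therefore does not carry over to the imputed design.

\section{Discussion}\label{sec:disc}

Our results give the predictability of the missing block a precise role. For bounded outcomes and a known imputation law, it does not affect the worst-case statistical rate. It determines how much of that rate can be reached by feasible computation. In the setting of Theorem~\ref{thm:lower}, reaching squared error $\eta$ requires a trial of order $\log M/\eta$ when $V$ is recorded. When $V$ is imputed, the required size is larger by a factor of order $\max(1,r^2/\eta)$. Imputation thus costs only a constant factor when the unexplained variance of the discrepancy is below the target error. Above that level, recording the covariate in the trial has a value that additional observational data cannot supply.

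The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:crypto} concern the worst case over model classes, and the hard classes are built for the purpose. No gap arises when \eqref{eq:marg} can be solved directly, as for a low-dimensional linear class. Theorem~\ref{thm:crypto} covers ratios $r/\eps$ up to a small power of the complexity, whereas Theorem~\ref{thm:lower} covers all ratios. Theorem~\ref{thm:lasso} concerns the LASSO only, and we do not know whether it extends to all efficient estimators in the Gaussian model. We have not evaluated repeated calibration on data.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $d\in\cD$. Write $f^*=Kd$, $f_t=Kd_t$ and $\Delta=\Delta(d)$. Let $P$ and $P_n$ be the population and empirical laws of $(X,R)$, and put
\[
\ell_f=(R-f)^2-(R-f^*)^2,\qquad \hat r^2=P_n\{K(d^2)-(Kd)^2\}.
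\]
Then $P\ell_f=\|f-f^\circ\|^2-\Delta^2$ and $\E\hat r^2=r^2(d)$.

\paragraph{Step 1: A deterministic inequality.}
In this step, norms and inner products are those of $L_2(P_n)$. Fix $t$ and put $\alpha=2/(t+1)$ and $\beta=(t-1)/4$, so that $\alpha(1-\alpha)=2\alpha^2\beta$. Let $g=R-f_t$, $g^*=R-f^*$ and $\bar g=R-F_{t-1}$. By \eqref{eq:stack} and the optimality of $d_t$,
\[
\|g+\beta\bar g\|_n^2\le\|g^*+\beta\bar g\|_n^2+\hat r^2 .
\]
Expand both sides and use $2\ip{g^*}{\bar g}_n\le\|g^*\|_n^2+\|\bar g\|_n^2$. With $I=2\ip{g}{\bar g}_n-2\|g^*\|_n^2$, this gives
\begin{equation}\label{eq:opt}
\beta I\le\beta P_n\ell_{F_{t-1}}+\hat r^2-P_n\ell_{f_t}.
\end{equation}
Since $R-F_t=(1-\alpha)\bar g+\alpha g$,
\begin{align*}
P_n\ell_{F_t}&=(1-\alpha)^2P_n\ell_{F_{t-1}}+2\alpha^2\beta I+\alpha^2P_n\ell_{f_t}\\
&\le(1-\alpha)P_n\ell_{F_{t-1}}+\alpha^2(2\hat r^2-P_n\ell_{f_t}),
\end{align*}
by \eqref{eq:opt}. Multiply by $t(t+1)$ and sum over $t\le T$. The sum telescopes to
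\begin{equation}\label{eq:det}
P_n\ell_{F_T}\le\sum_{t=1}^Tc_t\,(2\hat r^2-P_n\ell_{f_t}),\qquad c_t=\frac{4t}{(t+1)T(T+1)} .
\end{equation}
Note that $\sum_tc_t\le4/(T+1)\le2$. Also $F_T=\sum_tp_tf_t$, where $p_t=2t/\{T(T+1)\}$ and $c_t\ge p_t/T$.

\paragraph{Step 2: Passage to the population.}
Define
\[
W=\sup\Bigl[(P-P_n)\ell_{\sum_jq_jh_j}-\frac1{4T}\sum_jq_j\|h_j-f^*\|^2\Bigr],
\]
where the supremum is over finite convex combinations of functions $h_j\in K\cD$. Taking the single function $f^*$ shows that $W\ge0$. The definition gives
\[
(P-P_n)\ell_{F_T}\le W+\tfrac14\sum_tc_t\|f_t-f^*\|^2,\qquad
(P-P_n)\ell_{f_t}\le W+\tfrac14\|f_t-f^*\|^2 .
\]
Moreover $P\ell_{f_t}\ge\frac12\|f_t-f^*\|^2-2\Delta^2$. Insert these three bounds into \eqref{eq:det}. The terms $\|f_t-f^*\|^2$ cancel, and we obtain
\[
\|\hat\tau_T-\tau\|^2-\Delta^2=P\ell_{F_T}\le\frac{8(\hat r^2+\Delta^2)}{T+1}+3W .
\]

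\paragraph{Step 3: Bounding $\E W$.}
Let $\sigma_i$ be independent uniform signs. We use the contraction principle in the form given by \citet{meir}: if each $\varphi_i$ is $L$-Lipschitz, then for any functions $a_i$ and $\Psi$,
\[
\E\sup_\theta\Bigl\{\sum_i\sigma_i\varphi_i(a_i(\theta))-\Psi(\theta)\Bigr\}\le\E\sup_\theta\Bigl\{L\sum_i\sigma_ia_i(\theta)-\Psi(\theta)\Bigr\}.
\]
The loss $\ell_f$ is $4B$-Lipschitz in the value of $f-f^*$. After symmetrization and contraction, the expression inside the supremum is linear in $q$. It therefore suffices to consider single functions:
\[
\E W\le\E\sup_{e\in K\cD-f^*}\Bigl[\frac{8B}{n}\sum_i\sigma_ie(X_i)-\frac{\|e\|^2}{4T}\Bigr].
\]
The operator $K$ does not increase supremum norms. At a cost of $9B^2/n$, we may thus restrict the supremum to $M$ functions with $|e|\le2B$.

Put $\lambda=1/(256B^2T)$. Since $\cosh x\le1+x^2$ for $|x|\le1$,
\[
\E\exp\{8B\lambda\sigma_1e(X_1)\}\le1+64B^2\lambda^2\|e\|^2\le\exp\{\lambda\|e\|^2/(4T)\}.
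\]
So each of the $M$ bracketed variables $S_e$ satisfies $\E\exp(n\lambda S_e)\le1$. By Jensen's inequality, $\E\max_eS_e\le\log M/(n\lambda)=256T\eps^2$. Hence $\E W\le CT\eps^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $t=\min(T,\lceil r/\eps\rceil)$ we have $r^2/t\le r^2/T+r\eps$ and $t\eps^2\le r\eps+\eps^2$. This gives (a).

For (b), run repeated calibration on the same half of the trial as $\hat\tau_0$, and keep $F_t$ for the powers of two $t\le n$. Since $r(d)\le B$, for every $d$ one of these $t$ is within a factor of two of $\max\{1,r(d)/\eps\}$. Add the candidate $\hat\tau_0-K\hat\tau^o$, clipped to $[-B,B]$. Clipping does not increase its error, because $|f^\circ|\le B$.

Now apply the empirical star algorithm of \citet{audibert} to the other half. Given $J$ candidates and $n'$ responses, all bounded by $B$, its expected squared error exceeds that of the best candidate by at most $CB^2\log J/n'$. Here $J\le\log_2n+2$. Add $K\hat\tau^o$ to the result and apply Theorem~\ref{thm:upper}.
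\end{proof}

\subsection*{A common design for the lower bounds}

In Theorems~\ref{thm:lower} and~\ref{thm:crypto}, $U$ is absent and $Z$ is uniform on $[N]=\{1,\dots,N\}$. The block $V$ is independent of $Z$ and uniform on the $2k$ points $v_1,\dots,v_{2k}$ of $\R^k$ that are $\pm r$ times a standard basis vector. Thus $\E|V-\E(V\mid Z)|^2=r^2$.

Let $\Omega=[N]\times[2k]$. An array $g\in\R^\Omega$ defines the function
\[
d_g(z,v)=\sum_{l=1}^{2k}g(z,l)\,(r-2|v-v_l|)_+ .
\]
At any $v$, at most one term of this sum is nonzero. The value $Kd_g(z)$ is $r$ times the mean of row $z$ of $g$. If $|g|_\infty\le1$, then $|d_g|\le r$, $r(d_g)\le r$, and $d_g$ is $2$-Lipschitz in $v$.

We take $\hat\mu=\hat\tau^o=0$. Given $\delta$, let $\psi\in\{-1,1\}$ have conditional mean $\delta(Z,V)$. Put $Y(a)=a\psi/2$, and let $A$ be an independent uniform sign. The model is correct, with $R=\psi$ and $B=1$. Apart from the independent signs $A_i$, the data are the pairs $(Z_i,\psi_i)$, and their law depends only on $K\delta$.

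We will use the following fact twice. Two signs with means $a$ and $-a$, where $0\le a\le1/2$, have Kullback--Leibler divergence $a\log\frac{1+a}{1-a}\le3a^2$. If two equally likely hypotheses have divergence at most $3/16$, then by Pinsker's inequality every test errs with probability at least $1/3$.

\begin{lemma}\label{lem:sign}
Let $\chi$ be uniform on $\{-1,1\}^N$ and let $\tau(z)=a\chi_z$, where $0<a\le1/2$ and $na^2/N\le1/16$. For a new uniform point $Z$, every guess of $\chi_Z$ based on $Z$ and the data is wrong with probability at least $1/3$.
\end{lemma}

\begin{proof}
Condition on $Z$ and on the other signs. The two possible laws of the data have divergence at most $3a^2n/N\le3/16$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

The upper bound is Corollary~\ref{cor:rate}(a). For the lower bound it suffices to treat the three terms separately.

For the term $\eps^2$, take $N=\lfloor\log_2M\rfloor$, $a=\frac14(N/n)^{1/2}$, and the class of all functions $(z,v)\mapsto a\chi_z$. Lemma~\ref{lem:sign} gives average risk at least $a^2/3\ge c\eps^2$. For the other two terms we draw a random instance.

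\paragraph{Step 1: The random instance.}
The \emph{true array} $s^*\in\{-1,1\}^\Omega$ has independent rows. For row $z$, draw $\chi_z\in\{-1,0,1\}$ with $P(\chi_z=1)=P(\chi_z=-1)=q/2$. Split the $2k$ entries into $k$ fixed pairs, and select one pair uniformly at random. If $\chi_z\ne0$, set both entries of the selected pair equal to $\chi_z$. Fill all remaining pairs independently with $(1,-1)$ or $(-1,1)$, each with probability $1/2$. With $\delta=d_{s^*}$,
\[
\tau(z)=r\chi_z/k,\qquad\E\{s^*(z,l)\mid\chi\}=\chi_z/k .
\]

For $\mu\in[-1/4,1/4]^N$, a \emph{decoy} is a random sign array with independent rows, drawn as follows. For row $z$, first draw a sign $\beta_z$ with mean $2\mu_z$. Then draw the entries independently with mean $\beta_z/2$. We regard $\mu$ and $\beta$ as arrays on $\Omega$ that are constant on rows.

The class $\cD$ consists of the functions defined by $s^*$ and by $M-1$ decoys. Given $\chi$, the decoys are independent of each other, of $s^*$ and of the data. We use two choices of parameters:
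\begin{center}
\begin{tabular}{@{}lllll@{}}
Case A: & $k=1$, & $q=\min\{1,\eps/(46r)\}$, & $\mu=0$, & $\cG=\sigma(\text{data})$;\\
Case B: & $k=\lceil8\sqrt T\rceil$, & $q=1$, & $\mu=\chi/k$, & $\cG=\sigma(\text{data},\chi)$.
\end{tabular}
\end{center}
In both cases $\mu$ is $\cG$-measurable, and $s^*$ and the decoys are independent given $\cG$. Put $m=\frac14\log M$. Choose $N\ge10n^2$ so large that $M^Te^{-qN/20}\le1/10$.

Each value $d_s(z,v)$ depends on at most one sign of $s$. Every query therefore asks for a maximizer of $\ip{w}{s}$, for some $w\in\R^\Omega$. To break ties, the solver applies a fixed rule that perturbs $w$, preserving all strict inequalities between scores of sign arrays. We may thus assume that $w$ has no zero coordinate and that distinct arrays have distinct scores.

Since $|\Omega|>m$, by continuity there is $\theta>0$ such that the clipped vector
\[
u_i=\sgn(w_i)\min(1,|w_i|/\theta)
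\]
satisfies $|u|_2^2=m$. Let $E=\{i:|w_i|\ge\theta\}$. Call a sign array $s$ \emph{good for $w$} if
\[
s=u\text{ on }E\qquad\text{and}\qquad\ip{u}{s-\mu}\ge m/8 .
\]
If $s=u$ on $E$, then $u_i(s_i-s_i^*)\ge0$ on $E$, and so $\ip{w}{s-s^*}\ge\theta\ip{u}{s-s^*}$. Consequently,
\begin{equation}\label{eq:beat}
\text{if $s$ is good for $w$ and }\ip{u}{s^*-\mu}<m/8,\text{ then }\ip{w}{s}>\ip{w}{s^*}.
\end{equation}

\paragraph{Step 2: A decoy is good with probability at least $M^{-1/2}$.}
Fix $w$ and $\mu$, and let $S=\ip{u}{\beta/2-\mu}$. Each variable $\beta_z-2\mu_z$ is centered, is bounded by $3/2$, and has variance at least $3/4$. Its fourth moment is therefore at most three times its squared variance, and it follows that $\E S^4\le3(\E S^2)^2$. Unless $S\equiv0$, the Cauchy--Schwarz and H\"older inequalities give
\[
P(S\ge0)\ge\frac{(\E|S|)^2}{4\,\E S^2}\ge\frac{(\E S^2)^2}{4\,\E S^4}\ge\frac1{12}.
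\]

Condition on a value of $\beta$ with $S\ge0$, and let $Q$ be the resulting product law of the decoy. Let $Q'$ be the product law under which $s=u$ on $E$ and $s_i$ has mean $(\beta_i+u_i)/2$ off $E$. Under $Q'$, the variable $\ip{u}{s-\beta/2}$ has mean at least $m/2$ and variance at most $m$. By Chebyshev's inequality, $Q'(\text{good})\ge1/2$ once $m\ge15$.

On the other hand,
\[
\E_Q\Bigl(\frac{dQ'}{dQ}\Bigr)^2\le4^{|E|}\prod_{i\notin E}\Bigl(1+\frac{u_i^2}3\Bigr)\le4^m .
\]
By Cauchy--Schwarz, $Q(\text{good})\ge4^{-m-1}$. A decoy is thus good with probability at least $4^{-m}/48$, which exceeds $M^{-1/2}$ for large $M$.

\paragraph{Step 3: The true array rarely has a high score.}
Let $\nu=\E(s^*\mid\cG)$. We claim that in both cases, for every fixed $u$ and $\lambda$,
\[
\E\bigl[\exp\{\lambda\ip{u}{s^*-\nu}\}\mid\cG\bigr]\le\exp(2\lambda^2|u|_2^2).
\]
The rows are independent given $\cG$, so consider one row $u_z$. In Case A its score is bounded by $\sqrt2|u_z|_2$, and Hoeffding's lemma applies. In Case B the data carry no information on $s^*$ beyond $\chi$. Given the selected pair, the other pairs contribute a centered Rademacher sum, with moment generating function at most $\exp(\lambda^2|u_z|_2^2)$. The contribution of the selected pair is bounded by $\sqrt2|u_z|_2$, and after centering it gives one more such factor. This proves the claim.

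In Case B we have $\nu=\mu$. In Case A, suppose that the $Z_i$ are distinct, which has probability at least $9/10$. Bayes' rule gives $\E(\chi_{Z_i}\mid\cG)=rq\psi_i$, and the other rows have mean zero. Hence $|\nu-\mu|_2^2=2nr^2q^2\le m/256$.

In both cases, $|u|_2^2=m$ implies $\ip{u}{\nu-\mu}\le m/16$. The Chernoff bound now yields
\begin{equation}\label{eq:truth}
P\bigl\{\ip{u}{s^*-\mu}\ge m/8\mid\cG\bigr\}\le e^{-m/2048}=M^{-1/8192}.
\end{equation}

\paragraph{Step 4: Adaptive queries.}
Condition on the internal randomness of the procedure. We may assume that it makes exactly $T$ queries and that it is defined for every sequence of answers. Consider a \emph{reference run}, in which the solver optimizes over the decoys only.

Fix a sequence of fewer than $T$ decoy indices. If these decoys are returned as answers, the next query is a function of them and of the data. At least $M-T$ other decoys are independent of this query given $\cG$. There are at most $M^T$ such sequences. By Step 2, except with probability
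\[
M^T\exp\{-(M-T)M^{-1/2}\},
\]
each of the resulting queries has a good decoy. In particular, every query of the reference run has one.

The queries of the reference run are independent of $s^*$ given $\cG$. By \eqref{eq:truth}, they all satisfy $\ip{u}{s^*-\mu}<m/8$, except with probability $1/10+TM^{-1/8192}$.

Take $c\le10^{-4}$ and $M$ large. By \eqref{eq:beat} and induction over the queries, with probability at least $7/10$ the actual solver gives the same answers as in the reference run. On this event every answer is a decoy.

\paragraph{Step 5: Any $T$ decoys reveal little.}
Fix a sequence $j$ of $T$ decoy indices, and let $\hat\tau^j$ be the output when these decoys are the answers. Call a point $z$ that does not occur in the data an \emph{error} if $\chi_z\ne0$ and $\chi_z\hat\tau^j(z)\le0$. At an error, the squared loss is at least $r^2/k^2$.

Condition on the data, on these decoys and on their row signs $\beta$. The variables $\chi_z$ at unobserved points are then independent. Let $\pi_z$ be the smaller of the conditional probabilities of $\chi_z=1$ and $\chi_z=-1$. The point $z$ is an error with conditional probability at least $\pi_z$.

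Given the data alone, the $\pi_z$ are independent, and each has mean at least $q/3$. Indeed, $\pi_z=q/2$ in Case A. In Case B, $\E\pi_z$ is the Bayes error for recovering $\chi_z$ from at most $T$ independent signs with mean $2\chi_z/k$. The divergence in that problem is at most $12T/k^2\le3/16$.

There are at least $N/2$ unobserved points. The number $H$ of errors therefore satisfies
\[
\E e^{-H}\le\{1-(1-e^{-1})q/3\}^{N/2}\le e^{-qN/10},
\]
and so $P(H\le qN/20)\le e^{-qN/20}$. By a union bound, with probability at least $9/10$ every sequence $j$ has $\|\hat\tau^j-\tau\|^2\ge qr^2/(20k^2)$.

Together with Step 4, this shows that the risk averaged over the random instance is at least $qr^2/(40k^2)$. Some fixed instance has at least this risk. Case A gives $c\min(r^2,r\eps)$, and Case B gives $cr^2/T$. Since $r\eps\le\eps^2+\min(r^2,r\eps)$, the theorem follows. \qed

\subsection*{Proof of Theorem~\ref{thm:crypto}}

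We use two published results.

\emph{Pseudorandom generators} \citep{hill}. Under the assumption of the theorem, for any output length $N$ polynomial in $\kappa$ there is a polynomial-time map $\mathsf G:\{0,1\}^\kappa\to\{-1,1\}^N$ with the following property. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing $\mathsf G(\xi)$, for uniform $\xi$, from a uniform sign vector.

\emph{List-decodable codes} \citep{stv}. There is a constant $C_0\ge1$ such that, for all $\kappa\ge2$ and $0<\eta\le1/2$, there is a code $\mathsf C:\{0,1\}^\kappa\to\{-1,1\}^{N_0}$ with $N_0\le(\kappa/\eta)^{C_0}$ and the following property. In time polynomial in $\kappa/\eta$ one can encode, and, given $y\in\{-1,1\}^{N_0}$, one can compute a list that contains every $\xi$ with $\ip{y}{\mathsf C(\xi)}\ge\eta N_0$.

The decoding guarantee extends to $y\in[-1,1]^{N_0}$. Such a vector is the average of the sign vectors $(\sgn(y_i-t))_i$ over $t\in[-1,1]$. There are at most $N_0+1$ of these, and we decode each one. The guarantee also extends to any repetition of the code, by averaging $y$ over the copies.

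\paragraph{Step 1: The class.}
Write $r=r_n$, and put $c_0=1/(4C_0)$ and $\kappa=\lfloor n^{c_0\gamma}\rfloor$. Let $b$ be the smallest power of $4$ that exceeds $r/\eps_n$, so that $4\le b\le4r/\eps_n$. Set $\rho=1/(2\sqrt b)\le1/4$ and $\eta=1/(4b)$.

For large $n$ we have $N_0\le(16n^{2c_0\gamma})^{C_0}\le n^\gamma$. Choose a multiple $m$ of $N_0$ in $[n^\gamma,2n^\gamma]$. Put $N=mb$, and repeat the code to length $N$.

Use the common design with $k=1$, and label the two levels by $l=\pm1$. Partition $\Omega$ into $2m$ blocks of size $b$, and fix a Hadamard matrix of order $b$. Let $\cD_n$ consist of the functions $d_{g/2}$ for two kinds of arrays $g$.
\begin{itemize}
\item \emph{Keyed arrays}: for $\xi\in\{0,1\}^\kappa$, put $g_\xi(z,l)=l\,\mathsf C(\xi)_z+\rho\,\mathsf G(\xi)_z$.
\item \emph{Decoy arrays}: on each block take $\pm\frac12$ times a Hadamard row, and then overwrite at most $m$ entries in total by values in $\{\pm1\pm\rho\}$.
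\end{itemize}
There are at most $2^\kappa+(2b)^{2m}(8N+1)^m$ arrays. Hence $\log|\cD_n|=O(n^\gamma\log n)$. Since $|g/2|_\infty\le1$, every member has $r(d)\le r$.

The first part of a keyed array lets the solver recover the key. That part vanishes under $K$, so the trial sees only the pseudorandom part.

\paragraph{Step 2: An exact solver.}
Up to an additive constant, any weighted least squares objective has the form
\[
\sum_{i\in\Omega}\lambda_ig_i^2-\ip{w}{g},\qquad\lambda_i\ge0,
\]
where $\lambda$ and $w$ are easily computed from the input.

We first minimize over the decoys. For a given block, signed Hadamard row and number of overwritten entries, the best choice is found by sorting the possible improvements. A dynamic program over the blocks then allocates the $m$ overwrites optimally.

Next let $E$ index the $m$ largest values of $|w_i|$, and let $\theta$ be the smallest of these values. Put $u_i=\sgn(w_i)$ on $E$, with $\sgn0=1$. Put $u_i=w_i/\theta$ off $E$, with $0/0=0$. List-decode the vector $y_z=\{u(z,1)-u(z,-1)\}/2$. The solver returns the best array among the best decoy and the keyed arrays in the list. All of this takes polynomial time.

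To prove that the solver is exact, let $g=g_\xi$ with $\xi$ not in the list. We construct a decoy $g'$ that is at least as good. Let $u'$ equal $u$ off $E$ and zero on $E$. Since $\ip{y}{\mathsf C(\xi)}<\eta N=m/4$,
\[
\ip{u}{g}\le m/2+\rho\,(m+|u'|_1).
\]
On each block $J$, Parseval's identity gives a signed Hadamard row $h$ with
\[
\ip{u'_J}{h/2}\ge\tfrac12|u'_J|_2\ge\frac{|u'_J|_1}{2\sqrt b}=\rho\,|u'_J|_1 .
\]
Form $g'$ from these halved rows, and overwrite each entry $i\in E$ by $u_i|g_i|$. Then $\ip{u}{g'}\ge(1-\rho)m+\rho|u'|_1$. It follows that
\[
\ip{u}{g'-g}\ge m(1/2-2\rho)\ge0 .
\]
On $E$ we have $u_i(g_i'-g_i)\ge0$ and $|w_i|\ge\theta$, while off $E$ we have $w_i=\theta u_i$. Therefore $\ip{w}{g'-g}\ge\theta\ip{u}{g'-g}\ge0$. Finally, $|g_i'|\le|g_i|$ for all $i$, because $1/2\le1-\rho$. The objective at $g'$ is thus no larger than at $g$. This proves (a).

\paragraph{Step 3: Hardness.}
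For $\delta=d_{g_\xi/2}$ we have $\tau(z)=a\,\mathsf G(\xi)_z$, where $a=r\rho/2=r/(4\sqrt b)$. Also
\[
\frac{na^2}{N}=\frac{nr^2}{16b^2m}\le\frac{r^2}{16b^2\eps_n^2}\le\frac1{16}.
\]
Suppose that, for infinitely many $n$, an efficient estimator has risk at most $a^2/4$ for every key. Consider the following test of an input $\chi\in\{-1,1\}^N$. Simulate a trial with $\tau(z)=a\chi_z$, draw a new point $Z$, and accept if $\sgn\hat\tau(Z)=\chi_Z$. The simulation needs only $\chi$. It can be carried out in polynomial size with exponentially small sampling error.

If $\chi=\mathsf G(\xi)$, Markov's inequality shows that the test accepts with probability at least $3/4$. If $\chi$ is uniform, Lemma~\ref{lem:sign} shows that it accepts with probability at most $2/3$. Since $n$ and $N$ are polynomial in $\kappa$, this contradicts pseudorandomness.

Hence, for all large $n$, some key gives risk greater than $a^2/4=r^2/(64b)\ge r\eps_n/256$. This proves (b). \qed

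\subsection*{Proof of Theorem~\ref{thm:lasso}}

We may assume that $p\ge n^{200}$. Since $\eps\le1$, we have $s\le n$ and $\log p\le n$. Put $\rho^2=\eps/(8r)\le1/8$.

\paragraph{Step 1: The model.}
Let $Z$ have independent standard normal coordinates, in three groups. The first group is $Z_1,\dots,Z_s$. The second consists of $s$ blocks of $n$ coordinates, and $W_j$ denotes the sum of block $j$ divided by $\sqrt n$. The third consists of $p$ \emph{inert} coordinates. With independent standard normal $e_j$, set
\[
V_j=Z_j+\rho W_j+e_j,\qquad\delta=\frac r{\sqrt s}\sum_{j=1}^s(V_j-Z_j).
\]
The linear map $(Z,e)\mapsto(Z,V)$ and its inverse have norm at most $3$. This gives the eigenvalue bounds. Moreover,
\[
\widehat V_j=Z_j+\rho W_j,\qquad r(\delta)=r,\qquad K\delta=\frac{r\rho}{\sqrt s}\sum_jW_j,\qquad\|K\delta\|^2=\frac{r\eps}8 .
\]
Every linear function of the inert coordinates is orthogonal to $K\delta$. It therefore suffices to show that the LASSO selects only inert columns.

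\paragraph{Step 2: The inert columns correlate with every direction.}
Let $G_1,\dots,G_p\in\R^n$ be the inert columns. For a fixed unit vector $u$ and large $p$,
\[
P\Bigl\{\max_l|\ip{G_l}{u}|\le\sqrt{\log p}\Bigr\}\le(1-p^{-2/3})^p\le e^{-p^{1/3}}.
\]
The unit sphere has a $1/n$-net of size at most $(3n)^n$. Also $\max_l|G_l|_2\le3\sqrt n$, except with probability $pe^{-2n}\le e^{-n}$. Hence, with probability tending to one,
\begin{equation}\label{eq:inert}
\max_l|\ip{G_l}{u}|\ge\tfrac12\sqrt{\log p}\;|u|_2\qquad\text{for all }u\in\R^n .
\end{equation}

\paragraph{Step 3: No other column enters.}
Write the LASSO objective as $\frac12|\mathbf R-\mathbf X\theta|_2^2+\lambda|\theta|_1$. For a fixed penalty level $\lambda$, let $u$ be the residual of the LASSO restricted to the inert columns. Its optimality conditions and \eqref{eq:inert} give $\lambda\ge\frac12\sqrt{\log p}\,|u|_2$.

There are at most $3n^2$ other columns. The covariance of such a covariate with $R$ is $0$ for $Z_j$, is $r\rho^2/\sqrt s$ for $\widehat V_j$, and is $r\rho/\sqrt{sn}$ for a block coordinate. Each of these is at most $\frac18(\log p/n)^{1/2}$. Since $1\le\operatorname{Var}R\le3$, each such column can be written as
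\[
H=a\mathbf R+H',\qquad|a|\le\tfrac18(\log p/n)^{1/2}.
\]
Here $H'$ is independent of $\mathbf R$ and of the inert columns, and hence of $u$. Its entries are independent centered normal variables with variance at most $2$.

With probability tending to one, $|\mathbf R|_2\le2\sqrt n$. Then $|a\ip{\mathbf R}{u}|\le\frac14\sqrt{\log p}\,|u|_2$. If $u\ne0$, then $|\ip{H'}{u}|<\frac14\sqrt{\log p}\,|u|_2$ except with probability $2p^{-1/64}$. A union bound over the columns and the penalty levels costs at most $6n^3p^{-1/64}$, which tends to zero.

On the remaining event, $|\ip{H}{u}|<\lambda$ for every column $H$ that is not inert and every penalty level. This is also true if $u=0$. The restricted solution therefore solves the full problem. All LASSO solutions share the same residual, and a column with $|\ip{H}{u}|<\lambda$ has coefficient zero in each of them. So only inert columns are selected. \qed

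\end{document}
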